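# Asymptotically exact minimax estimation of smooth sets in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A region of the unit cube in $\mathbb R^d$, $d\ge2$, is to be recovered from $n$ random points. Its boundary has Hölder smoothness $\gamma>1$. The density is bounded above and below on the region but is otherwise arbitrary, and additive noise of lower density may be present outside. The best *rate* for the volume of the symmetric difference is classical. We construct one randomized estimator, computable in $n(\log n)^{O(1)}$ operations, that asymptotically attains the minimax *risk* per unit surface area, constant included. It is told only a level separating the signal density from the noise density. For non-integer $\gamma$ we prove that the exact minimax constant exists and that the estimator attains it. The constant is characterized as a limit and is not evaluated. For every $\gamma>1$, including the case of bounded curvature, the estimator matches the minimax risk of an arbitrarily slightly larger class with the same Hölder constant. The estimator is an s-shape on thin curved cells, followed by a Boolean filter learned from the sample itself.

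*Keywords:* Set estimation; s-shape; Exact minimax risk; Adaptation; Additive noise

## 1. Introduction

A point cloud is often the only record of a solid object, which must be rebuilt before it can be displayed or measured. Ray Chaudhuri et al. [1] studied the *s-shape*, the union of the occupied cells of a lattice. They proved consistency for cells of side proportional to $n^{-\delta}$ with $\delta<1/d$, and smoothed the result by closing and opening. Their aim was an estimator that is fast, works under general densities and tolerates noise.

Two decisions govern such an estimator: the cell and the smoothing. We show that the data can make both so well that, to first order, no method does better in the worst case.

The proof has two main parts. First, although the true set is never seen, the errors of competing smoothings can be compared to within a vanishing fraction of the minimax risk. Second, the minimax problem is local: a filter that inspects boundedly many cells comes arbitrarily close to the global optimum.

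### 1.1. Minimax set estimation and existing results

Let $d\ge2$, $D=d-1$ and $\Omega=[0,1]^d$. Write $\lambda$ for volume and $\zeta(\alpha)$ for the area of $\partial\alpha$. For $\gamma>1$, let $k$ be the largest integer strictly below $\gamma$, and put $\kappa=\gamma/(\gamma+D)$. For a $C^k$ function $g$ on a convex subset of $\mathbb R^D$, with Taylor polynomial $T_zg$ of degree $k$ at $z$, put

$$\operatorname{Rem}g(z,x)=g(x)-T_zg(x),\qquad [g]=\sup_{x\ne z}\frac{|\operatorname{Rem}g(z,x)|}{|x-z|^\gamma}.$$

Fix a level $\theta>0$.

**Definition 1.** For $L>0$, $0\le\sigma<1\le\beta$ and $0<r<1/2$, the class $\mathcal F_r$ consists of the triples $(\alpha,f,b)$ with the following properties.

(F1) The set $\alpha\subset[r,1-r]^d$ is nonempty and compact. Each $z\in\partial\alpha$ is the origin of orthonormal coordinates $(x,y)$ in which, within the cylinder $|x|,|y|\le r$, the set $\alpha$ is $\{y\le g_z(x)\}$. Here $g_z$ is $C^k$, $g_z(0)=0$, $\nabla g_z(0)=0$ and $|\nabla g_z|\le1-r$. Its derivatives of orders $1,\dots,k$ are bounded by $1/r$, and $|\operatorname{Rem}g_z(0,x)|\le L|x|^\gamma$.

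(F2) The probability density $f$ on $\mathbb R^d$ satisfies $b\le f\le\beta b$ on $\alpha$ and $f\le\sigma b$ elsewhere. Also $(1+r)\theta\le b\le1/r$ and $\sigma b\le(1-r)\theta$.

The set may have several components and holes, and $f$ need not be continuous. The case $\gamma=2$ is a curvature bound, and $\sigma=0,\beta=1$ is uniform sampling. The number $r$ is a safety margin, and the class grows as $r$ decreases. The level specifies which set is meant, since $\alpha=\{f>\theta\}$. For a uniform sample from $\alpha$ mixed with uniform noise on $\Omega$, one can take $\theta=1$.

**Definition 2.** For a possibly randomized estimator $\hat\alpha$ based on $n$ independent observations from $f$, put

$$\mathcal E_n(\hat\alpha,r)=\sup_{\mathcal F_r}\frac{b^\kappa\,E\lambda(\hat\alpha\triangle\alpha)}{\zeta(\alpha)},\qquad \mathcal E_n^*(r)=\inf_{\hat\alpha}\mathcal E_n(\hat\alpha,r).$$

Our estimator $\hat\alpha_n$ depends only on $d$, $\theta$ and the sample. Theorem 3 shows that, for every nonempty class and every $r'<r$,

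$$\mathcal E_n(\hat\alpha_n,r)\le(1+o(1))\,\mathcal E_n^*(r').$$

Theorem 4 shows that, for non-integer $\gamma$ and all sufficiently small $r$,

$$\mathcal E_n(\hat\alpha_n,r)\sim\mathcal E_n^*(r)\sim\rho(d,\gamma,\sigma,\beta)\,L^{1-\kappa}n^{-\kappa}.$$

The order of magnitude goes back to Korostelev and Tsybakov [2]. Mammen and Tsybakov [3] treated closed boundaries.

**Theorem 1** ([2]). *Let the sample be uniform on $\{0\le y\le g(x)\}\subset\Omega$, where $g$ ranges over a $\gamma$-Hölder ball and stays away from $0$ and $1$. Then the minimax expected volume of the symmetric difference lies between two positive multiples of $n^{-\kappa}$.*

Rodríguez-Casal [4] analysed the $r$-convex hull under a rolling condition. Klemelä [5] gave a fast support estimator that adapts to smoothness up to a logarithm. Further results on rates for boundaries appear in [6–8]. An exact constant is known for monotone boundaries under uniform sampling, in the Hausdorff distance [9]. For the symmetric difference over Hölder classes, we know of no earlier counterpart to Pinsker's exact constant [10] or its adaptive attainment [11].

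Several ideas below are borrowed.

- Learning a window rule from an estimate of its loss is the principle of the discrete universal denoiser [12], which assumes a known noise channel.
- Unbiased estimation of an approximating polynomial comes from [13,14].
- Under uniform sampling, volume functionals are known to be easier to estimate than the set [15,16].
- We also use Lepski's rule [17] and rescaling in the manner of [18].

### 1.2. Organization of the paper

Section 2 defines the estimator. Section 3 bounds its error by a sum of local minimax risks. Section 4 shows that every estimator must pay this sum, and establishes the constant. Section 5 gives the running time, and Section 6 concludes.

## 2. Proposed set estimator and its geometrical interpretation

Take $n$ large and put $\ell=\log n$, $u=1/\ell$ and $\omega=\lfloor\log\log\log n\rfloor$. For every fixed $C$, eventually $\exp(C\omega^C)<\ell$.

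Keep a Poisson number of observations, with mean $n'=n-n^{2/3}$. If this number exceeds $n$, return the empty set. Up to this event, of probability at most $\exp(-cn^{1/3})$, the data form a Poisson process of intensity $n'f$.

Give the points independent uniform marks in $[0,1]$. Disjoint ranges of marks give independent Poisson subsamples. The first three ranges of length $1/\ell$ are the three *reserves*, each of intensity $mf$ with $m=n'/\ell$.

For a subsample of intensity $m'f$, call a set $\Gamma$ *heavy* if it contains more than $\theta m'\lambda(\Gamma)$ points, and *light* otherwise.

### 2.1. The coarse s-shape and its patches

Divide $\Omega$ into cubes of side $s=1/\lceil n^{1/(2d)}\rceil$. Let $\tilde\alpha$ be the union of those that are heavy for the first reserve. Choose a maximal $u$-separated set $\{z_i\}$ of lattice vertices on $\partial\tilde\alpha$.

*Chart $i$* has orthonormal coordinates $(x,y)$ with origin $z_i$. Its vertical axis points to $z_i$ from the centroid of the heavy cell centres within distance $u$. Degenerate cases are settled arbitrarily.

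The *patch* $V_i$ consists of the points of $\Omega$ within $2u$ of $z_i$ whose nearest centre is $z_i$, with ties broken by index. Put $V=\bigcup_iV_i$. The *blocks* of width $W\le u$ in chart $i$ are the cubes of the side-$W$ lattice in $\mathbb R^D$ that meet $\{|x|\le2u\}$.

### 2.2. Frames

A frame is a polynomial along which cells will be bent. Fix a block $Q$, a degree $j\ge1$, a height $H\le u$ and a subsample.

By Markov's inequality for polynomials, $Q$ splits into $O(j^{2D})$ equal subcubes on each of which any polynomial of degree at most $j$ oscillates by at most half its supremum norm on $Q$. Let $\Lambda$ be the set of such polynomials whose coefficients, when $Q$ is rescaled to the unit cube, are multiples of $1/(200(j+1)^D)$.

Start with $P=0$ and with $t=4^JH\in(u/4,u]$, where $J$ is an integer. While $t>H$, do the following.

1. Examine the $P'\in t\Lambda$ with $\sup_Q|P'-P|\le2t$.
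2. Accept $P'$ if, over every subcube, the slab $0.04t<y-P'(x)<0.08t$ is light and the slab $-0.08t<y-P'(x)<-0.04t$ is heavy.
3. Replace $P$ by the first accepted polynomial, if there is one. Replace $t$ by $t/4$.

The final $P$ is the *frame*. All frames and slabs lie in $|y|<3u$.

### 2.3. Sheared s-shapes and their smooth versions

A *design* consists of

- a width $W\in[n^{-1/d},u]$ and a height $H\in[1/n,u]$, both integer powers of $2^{1/\omega}$;
- integers $1\le j,M\le\omega$ and $10\le q\le\omega$.

Over each block of width $W$, compute the frame of degree $j$ and height $H$ from the marks in $(1/q,2/q]$. Divide the *window* $|y-P(x)|\le4H$ into $M^d$ cells, evenly in the coordinates $(x,y-P(x))$. The cells occupied by points with marks in $(2/q,1]$ form the block's *pattern*, which is a sheared s-shape.

Colour each point of $V_i$ using chart $i$. The colour is "below" or "above" outside the window. Inside, it is the pair consisting of the pattern and the position of the point's cell.

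**Definition 3.** A *smooth version* is the union of $\tilde\alpha\setminus V$ and any collection of colour classes of one design. The family of smooth versions of all designs is $\mathcal B$.

A smooth version thus applies one Boolean table in every block. A design has at most $M^d2^{M^d}+2\le\ell/2$ colours, so $|\mathcal B|\le n$.

### 2.4. Choice of the cell and of the smoothing

Put $K=\lceil\ell^{1/3}\rceil$ and $T=\lceil\exp(\ell^{1/4})\rceil$. Define a polynomial by

$$\pi(t)=\Pr\{\operatorname{Bin}(K,t/\omega)>K\theta/\omega\}=\sum_{a=0}^Kc_at^a,\qquad 0\le t\le\omega.$$

For each dyadic $W\in[n^{-1/d},u]$, put $H_W=\ell^4/(nW^D)$. Compute frames of degree $\omega$ and height $H_W$ from the second reserve. Over each block, divide $|y-P(x)|\le H_W$ evenly into $T^d$ *test cells*.

If a test cell $\Gamma$ contains $Z$ points of the third reserve, put

$$\xi_\Gamma=\sum_{a=0}^Kc_a\frac{Z(Z-1)\cdots(Z-a+1)}{(m\lambda(\Gamma))^a}.$$

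Define $\xi_W$ on $V_i$ to be $\xi_\Gamma$ on each test cell of chart $i$, one below these cells, and zero above them. Most test cells are empty, and $\xi_W$ fluctuates wildly. Only its averages will be used.

Let $\nu$ be the empirical measure of $n$ auxiliary uniform points in $\Omega$. Give $B\in\mathcal B$ the scores

$$S_W(B)=\int_{B\cap V}(1-2\xi_W)\,d\nu.$$

Let $\hat W$ be the largest dyadic width such that $|S_{\hat W}(B)-S_W(B)|\le2H_W/\sqrt T$ for all $B\in\mathcal B$ and all smaller dyadic $W$ in the range.

**Definition 4.** The estimator $\hat\alpha_n$ is a minimizer of $S_{\hat W}$ over $\mathcal B$.

## 3. Error of the proposed estimator

Constants $c,C$ may depend on $d$, $\theta$ and the class parameters. Further dependence is shown by subscripts. Limits in $n$ are uniform over $\mathcal F_r$.

### 3.1. Geometry of the patches

Condition (F1) gives $|g_z(x)|\le C|x|^{\min(\gamma,2)}$ at every boundary point. Hence the normals are uniformly Hölder continuous, and $c\le\zeta(\alpha)\le C$.

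We need the effect of a small tilt on the remainder. Suppose $g(0)=0$, and $g$ has slope at most $\tau$ and bounded derivatives up to order $k$. Suppose $|\operatorname{Rem}g(0,x)|\le L_1|x|^\gamma$ for $|x|\le2\tau_1$, where $\tau_1\le\tau$. Tilt the vertical axis by at most $\tau$.

The graph of $T_0g$ becomes the graph of a smooth function whose derivatives of order $k+1$ are $O(\tau)$, since they depend smoothly on the tilt and vanish without it. Vertical gaps between the two graphs, and horizontal distances from the origin along them, change by factors $1+O(\tau)$. So the function $g^{\rm new}$ describing the tilted graph of $g$ satisfies

$$|\operatorname{Rem}g^{\rm new}(0,x)|\le(L_1+O(\tau))|x|^\gamma,\qquad |x|\le\tau_1. \tag{1}$$

A bound on $[g]$ gives Hölder continuous $k$th derivatives, by comparison of Taylor polynomials at two points. Thus the boundaries in $\mathcal F_r$ are uniformly $C^\gamma$.

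Call a set *pure* if it lies inside $\alpha$ or inside its complement. By Chernoff's bound, a pure set $\Gamma$ gets the wrong heavy or light label with probability at most $\exp(-cm'\lambda(\Gamma))$. Call the first reserve *good* if all pure coarse cells are labelled correctly. This fails with probability at most $\exp(-n^{1/3})$.

Fix a good outcome. Then $\partial\tilde\alpha$ and $\partial\alpha$ are within Hausdorff distance $O(s)$. Consequently:

- $V$ contains the $u/2$-neighbourhood of $\partial\alpha$, and $\tilde\alpha\triangle\alpha\subset V$.
- There are $O(u^{-D})$ patches, and the blocks of any one width have total base area $O(1)$.
- Each vertical axis is within $o(1)$ of the local outer normal.

In the box $[-10u,10u]^d$ of chart $i$, the set $\alpha$ is therefore the subgraph of a function $g_i$. By (1),

$$|g_i|=o(u),\qquad|\nabla g_i|=o(1),\qquad[g_i]\le L+o(1). \tag{2}$$

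Let $W\le n^{-c}$. Call a block of chart $i$ *inner* if the graph over it is at distance at least $u^2$ from the complement of $V_i$. Call it a *border* block if it is not inner but its graph comes within $u^2$ of $V_i$.

The graph over a border block lies within $3u^2$ of $\partial V_i$. Near $\partial\alpha$, the walls of the patches lie in $O(u^{-D})$ bisecting hyperplanes of centres at mutual distance between $u$ and $4u$. These centres are within $O(s)$ of $\partial\alpha$, so the walls are nearly vertical. Their $3u^2$-neighbourhoods meet $\partial\alpha$ in total area $O(u^{-D}u^{D-1}u^2)=o(1)$. Hence

$$W^D\#\{\text{inner blocks}\}=\zeta(\alpha)+o(1),\qquad W^D\#\{\text{border blocks}\}=o(1). \tag{3}$$

### 3.2. Accuracy of the frames

Suppose that $g=g_i$ is within $H/100$ on $Q$ of a polynomial $g^\circ$ of degree at most $j$. Let the subsample have intensity $m'f$, with $m'W^DH\ge1$.

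Consider a step that starts with $\sup_Q|g-P|\le t$. By (2), the first step does. Every examined polynomial belongs to the deterministic set of members of $t\Lambda$ within $3t$ of $g$. A polynomial bounded by one on the unit cube has coefficients at most $C^j$, so this set has at most $\exp(Cj^d)$ members. Except with probability

$$\exp(Cj^d-cj^{-2D}m'W^Dt),$$

all their pure slabs are labelled correctly. Assume that this happens.

Some examined $P'$ is within $0.02t$ of $g$, and it is accepted. Conversely, let $P'$ be any accepted polynomial. In each subcube, $g-P'<0.08t$ somewhere and $g-P'>-0.08t$ somewhere. By the choice of subcubes,

$$\sup_Q|g^\circ-P'|\le0.09t+\tfrac12\sup_Q|g^\circ-P'|.$$

So $\sup_Q|g-P'|\le0.19t<t/4$, and the induction continues.

If the first mislabelling occurs at height $t$, the final error $e=\sup_Q|g-P|$ is at most $t+2t(1+\frac14+\cdots)<4t$. Summing over $t=4H,16H,\dots$ gives

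$$E\big[e\,1\{e>H\}\big]\le H\exp(Cj^d-cj^{-2D}m'W^DH). \tag{4}$$

### 3.3. Accuracy of the choice

Let $W_*$ be the largest dyadic width with $(L+1)(\sqrt D\,W)^\gamma\le H_W/100$. Then

$$W_*\asymp(\ell^4/n)^{1/(\gamma+D)},\qquad H_{W_*}\asymp(\ell^4/n)^\kappa.$$

By (4), except with probability $O(n^{-2})$, all test frames with $W\le W_*$ are within $H_W$ of the boundary. Condition on these frames and on $\mathcal B$.

Fix $W\le W_*$. Each column of test cells has a base of side $W/T$. Take a point $z$ in this base. There, $|g_i-T_zg_i|\le H_W/T$. The polynomial $T_zg_i-P$ is bounded by $2H_W$ on the block, so its gradient is at most $C\omega^2H_W/W$. Thus at most $C\omega^2$ of the $T$ cells in the column are impure. The impure cells have total volume at most $C\omega^2H_W/T$.

By Bernstein's inequality, except with probability $O(n^{-2})$,

$$|\nu(E)-\lambda(E)|\le\lambda(E)/\omega+\ell^2/n \tag{5}$$

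holds simultaneously for the following sets $E$: all test cells, their union for each $W$, the union of the impure ones for each $W$, and all $B\triangle\alpha$. Condition on such a $\nu$. In particular, $\nu(\Gamma)\le3\ell^2/n$ for every test cell.

The factorial moments of the Poisson law give $E\xi_\Gamma=\pi(\bar f_\Gamma)$, where $\bar f_\Gamma\le\omega$ is the mean of $f$ on $\Gamma$. This expectation lies in $[0,1]$. On a pure cell, Hoeffding's inequality shows that it differs from $1_\alpha$ by at most $\exp(-2Kr^2\theta^2/\omega^2)\le1/T$. Outside the test cells, $\xi_W=1_\alpha$. Therefore

$$\int_V|E\xi_W-1_\alpha|\,d\nu\le C\omega^2H_W/T. \tag{6}$$

Next, $\sum_a|c_a|\le3^K$ and $m\lambda(\Gamma)\ge T^{-d}$, while $EZ\le1$. For every fixed $p\ge2$, the Poisson moment bound gives

$$\|\xi_\Gamma\|_p\le(CpKT^d)^K=n^{o(1)}.$$

Within one chart there are at most $T^dW^{-D}$ test cells, and their counts are independent. Apply the Marcinkiewicz–Zygmund inequality in each chart and sum over the charts. For every $B\in\mathcal B$,

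$$\Big\|\int_{B\cap V}(\xi_W-E\xi_W)\,d\nu\Big\|_p\le n^{-1+o(1)}W^{-D/2}=n^{o(1)}H_WW^{D/2}.$$

Since $W\le n^{-c}$, a large fixed $p$ shows that this integral exceeds $H_W/T$ in modulus with probability at most $n^{-4}$.

Put

$$S(B)=\int_{B\cap V}(1-2\cdot1_\alpha)\,d\nu=\nu(B\triangle\alpha)-\nu(\alpha\cap V).$$

By (6) and a union bound, $|S_W(B)-S(B)|\le H_W/\sqrt T$ for all $B$ and all $W\le W_*$, except with probability $O(n^{-2})$. As $H_W$ decreases in $W$, this forces $\hat W\ge W_*$. Hence

$$\max_B|S_{\hat W}(B)-S(B)|\le3H_{W_*}/\sqrt T=o(n^{-\kappa}).$$

Together with (5), this proves the following.

**Theorem 2.** *Uniformly over $\mathcal F_r$, with probability $1-O(n^{-2})$,*

$$\lambda(\hat\alpha_n\triangle\alpha)\le(1+o(1))\min_{B\in\mathcal B}\lambda(B\triangle\alpha)+o(n^{-\kappa}).$$

### 3.4. The problem in a single block

Let $I=[0,1]^D$. An intensity $\varphi$ on $I\times\mathbb R$ is *admissible* for a function $g$ if $1\le\varphi\le\beta$ below its graph and $0\le\varphi\le\sigma$ above it. Observe a Poisson process of intensity $N\varphi$.

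For a uniformly bounded family $\mathcal H$, let $R(N,\mathcal H)$ be the minimax expected volume of the symmetric difference with the subgraph. The supremum is over $g\in\mathcal H$ and all admissible $\varphi$. Put $A=200D^{\gamma/2}$ and

$$\mathcal G=\{g:[g]\le1\},\qquad\mathcal G_A=\{g\in\mathcal G:|g|\le A\},$$

$$R(N)=R(N,\mathcal G_A),\qquad R_\eta(N,g)=R\big(N,\{v\in\mathcal G:|v-g|\le\eta\}\big),\quad 0<\eta<1.$$

We record five properties.

**(a) Invariance.** The risk decreases with $N$, by thinning. Points outside a band containing all the graphs are irrelevant, since they can be deleted and simulated with a fixed admissible intensity. Adding a known function to all of $\mathcal H$ is a shear and preserves the risk.

In particular, $R_\eta(N,g)$ is unchanged when a polynomial of degree at most $k$ is added to $g$. Subtracting a Taylor polynomial shows that $R_\eta(N,g)\le R(N)$ for $g\in\mathcal G$.

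**(b) Additivity.** A randomized rule can be identified with its inclusion probability, a $[0,1]$-valued function of the data and a location. On a bounded band all laws are dominated by one Poisson law. The rules then form a weak-star compact convex set on which each risk is affine and continuous.

Kneser's minimax theorem [19] permits interchange of infimum and supremum for a function affine in two variables ranging over convex sets, provided it is continuous in one variable whose set is compact. So $R(N,\mathcal H)$ is the supremum of the Bayes risks of finitely supported priors. Product priors now show that the minimax risk of several independent blocks is at least the sum of their minimax risks.

**(c) Order of magnitude.** The proof of (4) applies with threshold $(1+\sigma)/2$ and initial height at least $A$. Use degree $k$, width of order $N^{-1/(\gamma+D)}$ and height a large multiple of $N^{-\kappa}$. This estimates any $g\in\mathcal G_A$ with expected error at most $CN^{-\kappa}$ at every $x$. In particular, $R(N)\le CN^{-\kappa}$.

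In the other direction, fix $a\in(0,1]$ and $\eta$. Switch disjoint bumps of width $w\asymp(aN)^{-1/(\gamma+D)}$ and height $caw^\gamma$ on or off independently. Take $\varphi=1$ below the graph and $0$ above. A bump that is present is empty with probability at least $c$. So, for large $N$,

$$R\big(N,\{v:[v]\le a,\ |v|\le\eta\}\big)\ge ca^{1-\kappa}N^{-\kappa}. \tag{7}$$

**(d) Localization.** Functions in $\mathcal G_A$ are uniformly Lipschitz. Use intensity $\varepsilon N\varphi$ to label a sufficiently fine fixed lattice in $|y|\le2A$. The top heavy cell in each column gives a step function $g_0$, taking finitely many possible forms. It satisfies $|g-g_0|\le\eta/2$ except with probability $C_{\varepsilon,\eta}e^{-c_{\varepsilon,\eta}N}$.

Apply to independent points a minimax rule for $\{v\in\mathcal G:|v-g_0|\le\eta/2\}$. On success, this family contains $g$ and lies within $\eta$ of it. Thus a single rule, using intensity $(1-2\varepsilon)N\varphi$ in $|y|\le2A$, has risk at most

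$$R_\eta((1-3\varepsilon)N,g)+C_{\varepsilon,\eta}e^{-c_{\varepsilon,\eta}N} \tag{8}$$

for all $g\in\mathcal G_A$ and all admissible $\varphi$.

**(e) Reduction to a table.** Divide a window $I\times[-A',A']$, with $2A\le A'\le4A$, into $M^d$ equal cells. Given only the occupancy pattern, place one uniform point in each occupied cell and run the rule in (d).

The simulated configuration is within total variation $CN^2/M^d$ of the Poisson process with cell-averaged intensity, since only multiple occupancies matter. The averaged intensity is admissible except on cells cut by the graph, whose total volume is at most $C/M$. Correcting it there changes the law by at most $CN/M$.

Finally, average the inclusion probability over the simulation and over each cell. This changes the risk only on the cut cells. We obtain a $[0,1]$-valued table of pattern and position whose risk exceeds (8) by at most $CN^2/M$.

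### 3.5. The error as a sum of local risks

Fix a small $\varepsilon=1/q$, a number $\eta\in(0,1)$, a large $N$ and an integer $M$. Let $W$ be the largest design width for which

$$h:=\frac{N}{n'bW^D}\ge(L+\varepsilon)W^\gamma.$$

The ratio of consecutive widths tends to one. Hence

$$h/W^\gamma=L+\varepsilon+o(1),\qquad b^\kappa h=(L+\varepsilon+o(1))^{1-\kappa}(N/n)^\kappa. \tag{9}$$

For a block $Q=x_Q+WI$ of chart $i$, put $g_Q(x)=g_i(x_Q+Wx)/h$. By (2), $[g_Q]\le1-c\varepsilon$. Define

$$\Phi=W^Dh\sum_{Q\text{ inner}}R_\eta((1-3\varepsilon)N,g_Q).$$

By (3) and (c), $\Phi\le Cn^{-\kappa}$.

For large $n$ there is a design with these $W,q,M$, degree $j=k$ and height $H\in[Ah/2,Ah]$. The choice of $A$ ensures the hypothesis of (4). Use the table from (e), with values one below the window and zero above it.

A block with frame error $e>H$ contributes at most $5W^De$. By (4), all such blocks contribute at most $Che^{-c\varepsilon N}$ in expectation.

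Now suppose $e\le H$. In the rescaled coordinates, $(g_i-P)/h$ belongs to $\mathcal G_A$. The pattern is independent of the frame and has intensity $(1-2\varepsilon)Nf/b$. So (a), (d) and (e) bound the error in each inner block. Border blocks contribute $o(h)$, by (3). The remaining windows miss their patch and contribute nothing.

For given data, the error is affine in the table entries. Some Boolean table therefore does at least as well as this fractional one. Theorem 2 yields

$$E\lambda(\hat\alpha_n\triangle\alpha)\le\sup_{\text{good outcomes}}\Phi+h\big(C_{\varepsilon,\eta}e^{-c_{\varepsilon,\eta}N}+CN^2/M\big)+o(n^{-\kappa}). \tag{10}$$

Since $h\asymp N^\kappa n^{-\kappa}$, the middle term is at most $\varepsilon n^{-\kappa}$ for every sufficiently large $N$, once $M$ is large enough.

## 4. Optimality of the proposed estimator

### 4.1. Cutting off a perturbation

Fix a smooth function $0\le\chi\le1-6\varepsilon$, supported in $[\varepsilon,1-\varepsilon]^D$ and equal to $1-6\varepsilon$ on $[2\varepsilon,1-2\varepsilon]^D$. Let $w$ be $C^k$ on a cube containing a neighbourhood of its support.

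For $z\in\operatorname{supp}\chi$, the functions $\chi w$ and $\chi T_zw$ have the same Taylor polynomial at $z$. Hence, for all $x\in\mathbb R^D$,

$$\operatorname{Rem}(\chi w)(z,x)=\chi(x)\operatorname{Rem}w(z,x)+\operatorname{Rem}(\chi T_zw)(z,x). \tag{11}$$

The first term is read as zero where $\chi(x)=0$. The second is at most $C_\varepsilon\|w\|_{C^k}|x-z|^\gamma$ in modulus. For $z\notin\operatorname{supp}\chi$, the whole remainder equals $w(x)\operatorname{Rem}\chi(z,x)$ and obeys the same bound.

The key statistical fact is that a cutoff cannot create information. Let $\mathcal H\subset\mathcal G_A$, and let $g^\circ$ be a known continuous function on $\operatorname{supp}\chi$. Suppose that $\mathcal H'$ contains $\chi(g-g^\circ)$ for every $g\in\mathcal H$, and that $(1-6\varepsilon)N_2\le N_1$.

Given data of intensity $N_1\varphi$ for $g$, keep each point with probability $\chi(x)N_2/N_1$. Move it by

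$$(x,y)\mapsto\big(x,\chi(x)(y-g^\circ(x))\big).$$

Where $\chi=0$, simulate intensity $N_21\{y\le0\}$. The thinning cancels the Jacobian, so the result has intensity $N_2$ times an admissible intensity for $\chi(g-g^\circ)$.

Apply a minimax rule for $\mathcal H'$ and map its output back over $[2\varepsilon,1-2\varepsilon]^D$. On the rest of $I$, use (c). This gives

$$R(N_1,\mathcal H)\le\frac{R(N_2,\mathcal H')}{1-6\varepsilon}+C\varepsilon N_1^{-\kappa}. \tag{12}$$

### 4.2. Gluing the local problems together

Fix $r'<r$, a triple in $\mathcal F_r$ and a good outcome of the first reserve. Regard its patches as deterministic. In every inner block, independently choose $v_Q\in\mathcal G$ with $|v_Q-g_Q|\le\eta$, and replace

$$g_Q\quad\text{by}\quad g_Q+\chi(v_Q-g_Q).$$

Call the resulting set $\alpha'$. We first check that it almost belongs to the class.

The function $w=v_Q-g_Q$ satisfies $[w]\le2$ and $|w|\le\eta$. Its Taylor polynomials are $O(\eta)$ on cubes of side $\eta^{1/\gamma}$, so $\|w\|_{C^k}\le C\eta^{1-k/\gamma}$.

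Work in a whole chart, with horizontal unit $W$ and vertical unit $h$. There the original function $g$ has $[g]\le1$. If $z$ lies in the support of the perturbation in $Q$, then (11) shows that the new remainder has main part

$$(1-\chi(x))\operatorname{Rem}g(z,x)+\chi(x)\operatorname{Rem}v_Q(z,x).$$

Otherwise its main part is $\operatorname{Rem}g(z,x)$. In both cases the main part is at most $|x-z|^\gamma$ in modulus. At most one further block contributes at $x$, so the other terms total at most $C_\varepsilon\eta^{1-k/\gamma}|x-z|^\gamma$. Choose $\eta=\eta(\varepsilon)$ so that this coefficient is at most $\varepsilon$. In the original units, the perturbed chart function has seminorm at most $L+C\varepsilon$.

Perturbations in different patches are at least $u^2$ apart. By (1), the tangent charts of $\alpha'$ therefore satisfy the remainder bound with constant $L+C\varepsilon$ for $|x|\le u^2/10$.

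For larger $x$, observe that the perturbation has $C^k$ norm $O(W^{\gamma-k})=O(n^{-c})$. The original boundary is uniformly $C^\gamma$. So, on any fixed radius below $r$, corresponding tangent charts of $\alpha$ and $\alpha'$ differ by $O(n^{-c})$ in $C^k$, with a possibly smaller $c$. This is $o(|x|^\gamma)$ when $|x|\ge u^2/10$. Thus $\alpha'$ satisfies (F1) with constant $L+C\varepsilon$ and any fixed margin below $r$. Its area is $\zeta(\alpha)+o(1)$.

The bands $|y-g_i(x)|\le h$ over the inner blocks are disjoint. In each, replace $f$ by $b$ times any admissible intensity for the new graph. The resulting function $f'$ has integral $1+o(1)$.

Normalize $f'$, and dilate everything about the centre of $\Omega$ by $t=1+C'\varepsilon$. This multiplies the Hölder constant by $t^{1-\gamma}$, bringing it below $L$ if $C'$ is large. Volumes, areas and the level $b$ change by factors $1+O(\varepsilon)$. For small $\varepsilon$ and large $n$, every resulting triple belongs to $\mathcal F_{r'}$.

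A Poisson process of intensity $(1+\varepsilon)nf'$ contains at least $n$ points except with exponentially small probability. Any estimator for $\mathcal F_{r'}$ thus gives an estimator of $\alpha'$ from this process. The bands are independent block problems, with intensity parameter at most $(1+2\varepsilon)N$. By (a) and (b),

$$(1+C\varepsilon)\frac{\zeta(\alpha)}{b^\kappa}\mathcal E_n^*(r')+o(n^{-\kappa})\ge W^Dh\sum_{Q\text{ inner}}R((1+2\varepsilon)N,\mathcal H_Q'),$$

where $\mathcal H'_Q=\{\chi(v-g_Q):v\in\mathcal G,\ |v-g_Q|\le\eta\}$.

Apply (12) to each term, after subtracting a Taylor polynomial from $g_Q$. This is allowed with $N_1=(1-3\varepsilon)N$, because $(1-6\varepsilon)(1+2\varepsilon)\le1-3\varepsilon$. We obtain

$$\mathcal E_n^*(r')\ge\frac{b^\kappa\Phi}{\zeta(\alpha)}-C\varepsilon n^{-\kappa}-o(n^{-\kappa}). \tag{13}$$

This holds uniformly over triples and good outcomes, and $C$ does not depend on $\varepsilon,\eta,N$.

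Combine (10) and (13), and let $\varepsilon\to0$ after $n\to\infty$. This gives

$$\mathcal E_n(\hat\alpha_n,r)\le\mathcal E_n^*(r')+o(n^{-\kappa}).$$

Finally, $[g_Q]\le1-c\varepsilon$ leaves room for the bumps in (7), with $a=c\varepsilon$. So the first term on the right of (13) is at least $c\varepsilon^{1-\kappa}n^{-\kappa}$. For a small fixed $\varepsilon$ it dominates the second. We have proved the main result.

**Theorem 3.** *Let $\gamma>1$, $L>0$, $0\le\sigma<1\le\beta$ and $0<r'<r<1/2$, and suppose that $\mathcal F_r$ is nonempty. Then $\mathcal E_n^*(r')\ge cn^{-\kappa}$ for large $n$, and*

$$\limsup_{n\to\infty}\frac{\mathcal E_n(\hat\alpha_n,r)}{\mathcal E_n^*(r')}\le1.$$

### 4.3. The exact constant

Since $R_\eta\le R$, relations (3), (9) and (10) give

$$\limsup_n n^\kappa\mathcal E_n(\hat\alpha_n,r)\le L^{1-\kappa}\liminf_NN^\kappa R(N). \tag{14}$$

Now suppose that $\gamma$ is not an integer. We show that small perturbations of a flat boundary are as hard to estimate as all of $\mathcal G_A$. This requires removing the coarse part of $g$ while barely increasing $[g]$.

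Let $\psi$ be a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,k$. Write $\psi_\tau=\tau^{-D}\psi(\cdot/\tau)$. Take $\tau_0<\varepsilon/4$ and an integer $J$, and consider the scales $\tau=\tau_02^{-a}$, $a=1,\dots,J$.

Suppose $g\in\mathcal G_A$ and $|g-g_0|\le(\tau_02^{-J})^\gamma$. On $[\varepsilon/2,1-\varepsilon/2]^D$, put $v_\tau=g-g_0*\psi_\tau$. The kernel reproduces $T_zg$, and $|g_0-T_zg|\le2\tau^\gamma$ within distance $\tau$ of $z$. Hence

$$|\partial^iv_\tau|\le C\tau^{\gamma-|i|}\quad(|i|\le k),\qquad|\partial^i(g_0*\psi_\tau)|\le C\tau^{\gamma-k-1}\quad(|i|=k+1).$$

With $t=|x-z|$, it follows that

$$\frac{|\operatorname{Rem}v_\tau(z,x)|}{t^\gamma}\le\begin{cases}1+C(t/\tau)^{k+1-\gamma},&t\le\tau,\\ C(\tau/t)^{\gamma-k},&t>\tau.\end{cases}$$

Both exponents are positive, because $\gamma$ is not an integer. The excesses over one are therefore summable over the dyadic scales. The average $v$ of the $J$ functions $v_\tau$ satisfies

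$$[v]\le1+C/J,\qquad\|v\|_{C^k}\le C\tau_0^{\gamma-k}.$$

Choose $J$ large and then $\tau_0$ small. By (11), $\chi v$ belongs to

$$\mathcal U=\{w:[w]\le1-\varepsilon,\ |w|\le\eta\},\qquad\eta=\eta(\varepsilon).$$

As in (d), intensity $\varepsilon N\varphi$ supplies a suitable $g_0$ with exponentially small failure probability. Apply (12) to the remaining points, with $g^\circ$ the average of the $g_0*\psi_\tau$. The result is

$$R(N)\le\frac{R((1-3\varepsilon)N,\mathcal U)}{1-6\varepsilon}+C\varepsilon N^{-\kappa}+C_\varepsilon e^{-c_\varepsilon N}. \tag{15}$$

For some small $r_1$, the class $\mathcal F_{r_1}$ contains a triple whose set is a ball. Condition (F1) holds because $\gamma<k+1$. For (F2), take a small ball. If $\sigma=0$, use the uniform density. If $\sigma>0$, choose $\theta<b<\theta/\sigma$, put $f=b$ on the ball, and spread the remaining mass outside at density at most $\sigma b$.

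For this ball, $[g_Q]=O(W^{k+1-\gamma})=o(1)$. Thus $g_Q+\mathcal U\subset\mathcal G$, and

$$R_\eta((1-3\varepsilon)N,g_Q)\ge R((1-3\varepsilon)N,\mathcal U).$$

Insert this and (15) into (13), with margins $r<r_1$, and use (3) and (9). Let $n\to\infty$, then $N\to\infty$, then $\varepsilon\to0$. We find

$$\liminf_n n^\kappa\mathcal E_n^*(r)\ge L^{1-\kappa}\limsup_NN^\kappa R(N). \tag{16}$$

Since $\mathcal E_n^*(r)\le\mathcal E_n(\hat\alpha_n,r)$, inequalities (14) and (16) force all these limits to exist and agree. Property (c) makes them positive and finite.

**Theorem 4.** *Let $\gamma>1$ be a non-integer and let $0\le\sigma<1\le\beta$. Then*

$$\rho(d,\gamma,\sigma,\beta)=\lim_{N\to\infty}N^\kappa R(N)$$

*exists in $(0,\infty)$. For every $L>0$ and all sufficiently small $r$,*

$$\lim_{n\to\infty}n^\kappa\mathcal E_n^*(r)=\lim_{n\to\infty}n^\kappa\mathcal E_n(\hat\alpha_n,r)=\rho(d,\gamma,\sigma,\beta)\,L^{1-\kappa}.$$

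For uniform sampling, the optimal worst-case error is thus asymptotically $\rho\,\zeta(\alpha)L^{1-\kappa}(\lambda(\alpha)/n)^\kappa$.

## 5. Implementation

The minimax rules of Section 3.4 occur only in the proof and are never computed. We count real arithmetic operations, comparisons, integer parts and random draws.

*Input:* the sample and $\theta$.

*Step 1.* Form the coarse s-shape, which has $O(\sqrt n)$ cells. Find its at most $C\ell^d$ centres and their charts.

*Step 2.* For each of the $O(\ell^2\omega^5)$ designs and $O(\ell)$ test widths, sort the points into blocks and compute the frames. A chart has $O(n^{1-1/d})$ blocks. A frame takes $O(\ell)$ steps, each examining at most $\exp(C\omega^d)\le\ell$ polynomials.

The condition $\sup_Q|P'-P|\le2t$ need not be decided exactly. The proof only requires keeping every polynomial within $1.5t$ and none beyond $2t$. By Markov's inequality, a grid of $O(\omega^{2D})$ points suffices for this.

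*Step 3.* Record the patterns and test-cell counts by sorting. Evaluate the colours and the functions $\xi_W$ at the auxiliary points. Accumulate the scores colour by colour.

*Step 4.* Find $\hat W$ by scanning the at most $n$ members of $\mathcal B$. In each design, keep exactly the colours with negative score. Select the design of least total score.

*Output:* the coarse s-shape, the charts, and the frames, patterns and table of the selected design.

Each step costs at most $n$ times a fixed power of $\ell$.

**Theorem 5.** *The estimator $\hat\alpha_n$ can be computed in $O(n\log^{C}n)$ operations, where $C$ depends only on $d$. Membership of a point in $\hat\alpha_n$ can then be decided in $O(\log^Cn)$ operations.*

The number of components of $\alpha$, also requested in [1], comes from Step 1. By (F1), distinct components are at least $r$ apart. On a good outcome, linking heavy cells at distance at most $u$ therefore gives one cluster per component.

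## 6. Summary and discussion

A lattice estimator followed by a Boolean filter can be statistically efficient as well as fast, provided its cells follow the boundary and its filter is learned. For non-integer $\gamma>1$ and small safety margin, one such estimator attains the exact minimax constant. It knows neither the smoothness, the Hölder constant, the density bounds nor the noise ratio. For every $\gamma>1$, it matches the minimax risk after an arbitrarily small relaxation of that margin.

The constant $\rho$ has not been evaluated. For integer $\gamma$ we have not proved that the rescaled minimax risk converges. There the curvature or higher derivatives of the underlying surface use up part of the Hölder bound, and Section 4.3 does not apply.

The results are asymptotic in fixed dimension. The filters grow extremely slowly with $n$, and no numerical performance is claimed. The learned filter may also leave small specks near the boundary, so the topology of $\hat\alpha_n$ itself is not controlled.
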